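# Per-sample Adam as a Perceptron: Short Proofs of Its Implicit Bias on Separable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Baek, Song and Yun (2025) showed that Adam with one sample per step can lose the $\ell_\infty$-max-margin bias of full-batch Adam. On Scaled Rademacher data it approaches the $\ell_2$-max-margin direction, and on general data the limit of a proxy algorithm solves a dual fixed-point equation. We give short, self-contained proofs of both theorems. For the first, an exact change of variables turns Adam into a perceptron, and the expansion of one square identifies its limit. The proof approximates neither moment estimate and uses no regularization path. It also removes the assumption that the loss converges, and it covers random reshuffling and every nonincreasing learning rate with divergent sum, including any constant one. For the second, we read the optimality conditions off a limit point of the normalized sample weights, with no descent analysis.

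## 1 Introduction

When many classifiers fit the training data, the optimizer decides which one is learned. This *implicit bias* is best understood for linear classification on separable data. There, gradient descent selects the $\ell_2$-max-margin direction (Soudry et al., 2018), whereas full-batch Adam (Kingma and Ba, 2015) without a stability constant maximizes the $\ell_\infty$-margin (Zhang et al., 2024).

Baek, Song and Yun (2025), henceforth BSY, found that Adam behaves differently at batch size one. They prove two theorems about it. Their Theorem 3.3 shows that incremental Adam has the $\ell_2$ bias on a family of structured datasets. Their Theorem 4.8 describes the limit on general data for a proxy of the regime $\beta_2\to1$.

The proof of the first theorem has several stages. It approximates both moment estimates, rewrites an epoch as weighted normalized gradient descent plus an error, and proves that a family of regularization paths converges uniformly. It then sums the errors, which requires a fast-decaying learning rate. Convergence of the loss remains a hypothesis.

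> *Can the limit of per-sample Adam be found without approximating its dynamics?*

On the structured data it can. The proof rests on two inequalities that are immediate from the definition of Adam: $v_{t+1}\ge\beta_2v_t$ and $v_t\ge(1-\beta_2)g_t^2$.

This paper makes three contributions.

- We remove the momentum by an exact identity. Adam stays within a bounded distance of a momentum-free sequence with bounded steps (Section 2).
- We prove BSY's Theorem 3.3 by a perceptron argument, under weaker hypotheses and with an error bound (Section 3).
- We prove BSY's Theorem 4.8 without their loss-convergence analysis. Directional convergence of the weights becomes a conclusion (Section 4).

Read literally, each of BSY's two statements includes a degenerate case that their proofs do not cover. Examples 3.3 and 4.6 show that these cases must be excluded. We prove everything else in both statements.

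## 2 How Can We Remove the Momentum Exactly?

**Notation.** We write $[N]=\{0,\dots,N-1\}$, $\Delta^{N-1}$ for the probability simplex, and $\|\cdot\|$ for the Euclidean norm. Products, quotients, roots, absolute values and inequalities of vectors are entrywise. The relation $a\lesssim b$ means $a\le Cb$ for a constant $C>0$ independent of time. The relation $u\propto w$ means that $u$ is a positive multiple of $w$.

**Problem Settings.** Labels are absorbed into the data $x_0,\dots,x_{N-1}\in\mathbb R^d$. The loss is $\mathcal L=\frac1N\sum_i\mathcal L_i$ with $\mathcal L_i(w)=\ell(w^\top x_i)$, where $\ell(a)=e^{-a}$ or $\ell(a)=\log(1+e^{-a})$.

Put $\varphi=-\ell'$. Then $\varphi(a)=1/(\kappa+e^a)$, with $\kappa=0$ for the exponential loss and $\kappa=1$ for the logistic loss. Hence $\varphi$ is positive and decreasing, and for all real $a,b$,

$$\varphi(a)/\varphi(b)\le e^{|a-b|}, \tag{1}$$

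$$\varphi(a)/\varphi(b)\le e^{-a}+e^{b-a}=(1+e^{-b})\,e^{-(a-b)}. \tag{2}$$

**Algorithm.** Fix $\beta_1,\beta_2\in[0,1)$, any $w_0\in\mathbb R^d$, and $m_{-1}=v_{-1}=0$. At step $t$, per-sample Adam takes an index $i_t$, computes $g_t=\nabla\mathcal L_{i_t}(w_t)=-\varphi(w_t^\top x_{i_t})\,x_{i_t}$, and sets

$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad w_{t+1}=w_t-\eta_t\frac{m_t}{\sqrt{v_t}}.$$

`Inc-Adam` is the cyclic case $i_t=t\bmod N$. As in BSY, there is no stability constant.

**Assumption 2.1 (Separability).** Some $w$ satisfies $\min_iw^\top x_i>0$.

**Assumption 2.2 (No zero entries).** Every entry of every $x_i$ is nonzero.

**Assumption 2.3 (Learning rates).** The $\eta_t$ are positive and nonincreasing, and $\sum_t\eta_t=\infty$.

Assumption 2.2 gives $v_t>0$, so the update is well defined.

Through the momentum, a gradient keeps moving the weights long after it is computed. Our change of variables applies its entire future effect at once. Define

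$$\theta_t=\frac{\eta_t}{\sqrt{v_t}},\qquad h_t=\sum_{k\ge0}\beta_1^k\,\theta_{t+k},\qquad z_t=w_t-\beta_1h_tm_{t-1}.$$

The vector $h_t$ depends on the future of the run. This is harmless, because we argue along one fixed trajectory.

**Proposition 2.4.** *Let $\beta_1^2<\beta_2$, and let Assumptions 2.2 and 2.3 hold. For any order of the samples, $h_t$ is finite, $z_0=w_0$, and:*

*(a) $z_{t+1}=z_t-(1-\beta_1)h_tg_t$;*

*(b) $h_t\ge\theta_t$ and $h_{t+1}\le\beta_2^{-1/2}h_t$;*

*(c) the sequences $h_tg_t$ and $z_t-w_t$ are bounded.*

The proof is in Appendix A. Part (a) has no error term. By (c) and (1), evaluating a sample's gradient at $z_t$ instead of $w_t$ changes it by a bounded factor, and this is all the accuracy we need.

## 3 Structured Data: Adam Is a Perceptron

**Definition 3.1 (BSY).** A dataset is *Scaled Rademacher (SR)* if it satisfies Assumptions 2.1 and 2.2 and, for each $i$, all entries of $x_i$ have the same absolute value.

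**A Scalar Step Size.** On SR data all entries of $g_t^2$ are equal. The same is then true of $v_t$, $\theta_t$ and $h_t$, so we treat these as scalars. Proposition 2.4(a) becomes the perceptron update

$$z_{t+1}=z_t+\alpha_tx_{i_t},\qquad \alpha_t=(1-\beta_1)\,h_t\,\varphi(w_t^\top x_{i_t})>0. \tag{3}$$

We measure time by the total step length $A_t=\sum_{s<t}\alpha_s$.

**The Max-margin Direction.** Let $q$ be the point of least norm in the convex hull of the data. Separability gives $q\ne0$. Minimality of $q$ and its membership in the hull give, respectively,

$$q^\top(x_i-q)\ge0\quad\text{for all }i,\qquad\qquad \min_jw^\top x_j\le w^\top q\quad\text{for all }w. \tag{4}$$

Thus $q/\|q\|$ has margin at least $\|q\|$, while every other unit vector has margin less than $\|q\|$. So $\hat w_{\ell_2}=q/\|q\|$ is the unique $\ell_2$-max-margin direction.

**Theorem 3.2.** *Run per-sample Adam on SR data with $\beta_1^2<\beta_2$, under Assumption 2.3. Suppose that, for some $K$, every $K$ consecutive steps visit all samples. Then $A_t\to\infty$ and*

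$$w_t=A_t\,q+O\big(\sqrt{A_t}\big).$$

*In particular, $\mathcal L(w_t)\to0$, $\|w_t\|\to\infty$, and*

$$\frac{w_t}{\|w_t\|}=\hat w_{\ell_2}+O\big(\|w_t\|^{-1/2}\big)\longrightarrow\hat w_{\ell_2}.$$

`Inc-Adam` has $K=N$, and every realization of random reshuffling has $K=2N-1$. BSY's Theorem 3.3 is the directional limit for `Inc-Adam` when $\beta_1\le\beta_2$, $\eta_t=(t+2)^{-a}$ with $a\in(2/3,1]$, and $\mathcal L(w_t)\to0$ is assumed. Their condition $\beta_1\le\beta_2$ implies $\beta_1^2<\beta_2$ whenever $\beta_2>0$.

The proof, in Appendix B, follows the classical analysis of a perceptron that always updates on its worst sample (Krauth and Mézard, 1987). That algorithm has $z_t^\top(x_{i_t}-q)\le0$, which forces $\|z_t-A_tq\|^2=O(A_t)$. Adam also updates on other samples. However, if a sample's margin exceeds $z_t^\top q$ by $u>0$, its step is at most a constant times $e^{-u}$ times a recent step on the worst sample. Since $ue^{-u}\le1$, the same bound survives.

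**Example 3.3 ($\beta_2>0$ is necessary).** For $\beta_1=\beta_2=0$, Adam is SignSGD, whose different bias BSY note in their Appendix G. On the SR data $x_0=(1,1)$, $x_1=(2,-2)$, the cyclic update is $w_{t+1}=w_t+\eta_t(1,(-1)^t)$. The loss tends to zero and the direction tends to $(1,0)$, but $q=(6/5,2/5)$. So BSY's theorem must be read with $\beta_2>0$, as in their proof, which divides by $\beta_2$.

## 4 General Data: `AdamProxy`

**The Proxy in Dual Coordinates.** For general data, BSY model the limit $\beta_2\to1$ by `AdamProxy`:

$$w_{t+1}=w_t-\eta_t\delta_t,\qquad \delta_t=\frac{\nabla\mathcal L(w_t)}{\sqrt{\sum_i\nabla\mathcal L_i(w_t)^2}}.$$

Let $X$ be the matrix with columns $x_i$. For $c\in\Delta^{N-1}$, put

$$M(c)=\operatorname{diag}\sqrt{\textstyle\sum_ic[i]^2x_i^2},\qquad F(c)=M(c)^{-1}Xc.$$

By Assumption 2.2 and compactness, the diagonal entries of $M(c)$ lie between two positive constants. By Assumption 2.1, $Xc\neq0$. So $F$ is continuous and nowhere zero on the simplex. The update is exactly

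$$\delta_t=-\frac1NF(c_t),\qquad c_t[i]=\frac{\varphi(w_t^\top x_i)}{\sum_j\varphi(w_t^\top x_j)}. \tag{5}$$

**Assumption 4.1.** The learning rates are positive, $\sum_t\eta_t=\infty$, and $\delta_t/\|\delta_t\|$ converges.

BSY's Assumption 4.4 also requires that $\eta_t$ stay below a data-dependent threshold and that $w_t/\|w_t\|$ converge. We need neither.

**Lemma 4.2.** *Under Assumptions 2.1, 2.2 and 4.1, the `AdamProxy` iterates have a limit direction $\hat w=\lim_tw_t/\|w_t\|$, and $\gamma=\min_i\hat w^\top x_i$ is positive. Every limit point $c^*$ of $(c_t)$ satisfies $\hat w=F(c^*)/\|F(c^*)\|$, and $c^*[i]=0$ whenever $\hat w^\top x_i>\gamma$.*

These are the optimality conditions of the following problem at $c=c^*$.

**Definition 4.3 (BSY).** For $c\in\Delta^{N-1}$, let

$$P_{\rm Adam}(c):\qquad\min_w\ \tfrac12w^\top M(c)w\quad\text{subject to}\quad w^\top x_i\ge1\ \text{ for all }i\in[N].$$

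**Assumption 4.4 (Independent support vectors).** For every $c$ and every minimizer $w$ of $P_{\rm Adam}(c)$, the vectors $x_i$ with $w^\top x_i=1$ are linearly independent.

**Theorem 4.5 (BSY's Theorem 4.8).** *Under Assumptions 2.1, 2.2 and 4.4, $P_{\rm Adam}(c)$ has a unique primal solution $p(c)$ and a unique dual solution $d(c)$. Moreover:*

*(a) $p$ is continuous on $\Delta^{N-1}$;*

*(b) $d$ is continuous with values in $\mathbb R^N_{\ge0}\setminus\{0\}$, so $T(c)=d(c)/\|d(c)\|_1$ is a continuous self-map of $\Delta^{N-1}$;*

*(c) $T$ has a fixed point;*

*(d) if Assumption 4.1 also holds, then `AdamProxy` converges in direction to some $\hat w$, and $\hat w\propto p(c^*)$ for a fixed point $c^*$ of $T$.*

Both proofs are in Appendix C. They keep BSY's outline of taking a limit point, averaging the updates and checking optimality. Three ingredients are no longer needed: the steepest-descent analysis in a varying norm, the proof of loss convergence, and the splitting of the update into dominant and residual parts. A single closed-graph argument gives (a) and (b) together.

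**Example 4.6 (Assumption 2.2 is necessary for uniqueness).** The uniqueness clause of BSY's theorem does not list Assumption 2.2, although its proof uses $M(c)\succ0$. For the single sample $x_0=(1,0)$, Assumptions 2.1 and 4.4 hold, yet every $w=(1,s)$ is optimal.

## 5 Related Work

**Implicit Bias of Adam.** BSY is the closest work, and the two theorems reproved here are theirs. We know of no other proof of their SR theorem. Kim et al. (2026) extend `AdamProxy` and its margin characterization to multiclass problems with random reshuffling. Li et al. (2026) analyze mini-batch steepest descent, including Signum. With a positive stability constant, Wang et al. (2022) obtain the $\ell_2$ bias for deterministic Adam and for stochastic RMSProp. That mechanism is different, since the constant eventually dominates $v_t$. The limit-point method behind Lemma 4.2 is BSY's, and has precursors in Soudry et al. (2018) and Gunasekar et al. (2018).

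**Perceptrons and Momentum.** Bounding the squared deviation from the max-margin ray is the idea behind the analysis of the MinOver algorithm (Krauth and Mézard, 1987; Martinetz, 2004). Ramdas and Peña (2016) study margin maximization by the normalized perceptron through the same convex geometry. Auxiliary sequences that absorb momentum are standard for the heavy-ball method (Ghadimi et al., 2015), and Wang et al. (2022) use one to study implicit bias. Our $z_t$ is the version for a varying step size. The geometric series in $\beta_1/\sqrt{\beta_2}$ is the usual way to bound Adam's updates; compare Zou et al. (2023, Lemma A.2). The step that we add is the comparison (6) in Appendix B, which makes the perceptron argument apply to Adam.

## 6 Discussion and Future Work

On SR data, the $\ell_2$ bias has a simple cause. The second moment cannot shrink by more than a constant factor during one pass over the data. A well-classified sample therefore cannot receive a step comparable to that of the worst one. This explains why the limit does not depend on the momentum parameters, the sample order or the schedule, and why the conclusion fails at $\beta_2=0$.

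**Limitations.** Our constants can be exponentially large in $K$, and we do not claim that the error bound is sharp. Like the original, Theorem 4.5 concerns the proxy and assumes that its updates converge in direction. We do not revisit BSY's separate theorem on Signum. Proposition 2.4 does not need the SR structure, so it may help in analyzing Adam itself on general data.

# Appendix

## A Proofs for Section 2

**Proof of Proposition 2.4.** Put $\rho=\beta_1/\sqrt{\beta_2}<1$. Since $v_{t+1}\ge\beta_2v_t$ and $\eta_{t+1}\le\eta_t$, we have $\theta_{t+1}\le\beta_2^{-1/2}\theta_t$. Hence $\theta_t\le h_t\le\theta_t/(1-\rho)$, and termwise comparison gives $h_{t+1}\le\beta_2^{-1/2}h_t$. This proves finiteness and (b). Also $z_0=w_0$, because $m_{-1}=0$.

For (a), the identity $h_t=\theta_t+\beta_1h_{t+1}$ gives

$$z_{t+1}=w_t-\theta_tm_t-\beta_1h_{t+1}m_t=w_t-h_tm_t=z_t-(1-\beta_1)h_tg_t.$$

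For (c), the inequality $v_t\ge(1-\beta_2)g_t^2$ gives

$$h_t|g_t|\le B:=\frac{\eta_0}{(1-\rho)\sqrt{1-\beta_2}}.$$

Expanding $m_{t-1}$ and using (b),

$$|z_t-w_t|\le\sum_{s<t}\beta_1^{t-s}h_t|g_s|\le\sum_{s<t}\rho^{t-s}h_s|g_s|\le\frac B{1-\rho}.\qquad\blacksquare$$

## B Proofs for Section 3

**Proof of Theorem 3.2.** By Proposition 2.4(c), both $\alpha_t$ and $\|z_t-w_t\|$ are bounded. By (3), it follows that $\|z_t-w_s\|\lesssim1$ whenever $t-K<s\le t$.

*Step 1: $A_t\to\infty$.* Otherwise $z_t$ is bounded by (3), and hence so is $w_t$. Then $v_t$ is bounded above and $\varphi(w_t^\top x_{i_t})$ is bounded away from zero. Since $h_t\ge\eta_t/\sqrt{v_t}$, we get $\eta_t\lesssim\alpha_t$. This contradicts $\sum_t\eta_t=\infty$.

*Step 2: comparison with a recent step.* We claim that for $t\ge K$,

$$\alpha_t\,z_t^\top(x_{i_t}-q)\ \lesssim\sum_{t-K<s\le t}\alpha_s. \tag{6}$$

Put $a=z_t^\top x_{i_t}$ and $b=z_t^\top q$. We may assume $a>b$. By (4), every $x_i^\top q$ is positive, so (3) gives $b\ge w_0^\top q$. Then (2) and $ue^{-u}\le1$ give

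$$(a-b)\,\varphi(a)\le\big(1+e^{-w_0^\top q}\big)\,\varphi(b). \tag{7}$$

By (4) again, some sample $j$ has $z_t^\top x_j\le b$. Choose $s$ with $t-K<s\le t$ and $i_s=j$. Then

$$\alpha_t(a-b)\ \lesssim\ h_t\,\varphi(a)(a-b)\ \lesssim\ h_t\,\varphi(b)\ \le\ h_t\,\varphi(z_t^\top x_j)\ \lesssim\ h_s\,\varphi(w_s^\top x_j)=\frac{\alpha_s}{1-\beta_1}.$$

The first inequality uses (1) and $\|z_t-w_t\|\lesssim1$. The second is (7), and the third holds because $\varphi$ decreases. The fourth uses (1), $\|z_t-w_s\|\lesssim1$, and $h_t\le\beta_2^{-K/2}h_s$ from Proposition 2.4(b). This proves (6).

*Step 3: expanding the square.* Let $e_t=z_t-A_tq$, so that $e_{t+1}=e_t+\alpha_t(x_{i_t}-q)$. Then

$$\|e_{t+1}\|^2-\|e_t\|^2=2\alpha_t\,z_t^\top(x_{i_t}-q)-2\alpha_tA_t\,q^\top(x_{i_t}-q)+\alpha_t^2\|x_{i_t}-q\|^2.$$

The first term is controlled by (6). The second is nonpositive by (4). The third is $\lesssim\alpha_t$, because $\alpha_t$ is bounded. Sum from time $K$ onward. Each $\alpha_s$ appears in at most $K$ windows, so $\|e_t\|^2\lesssim1+A_t$.

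Since $w_t-z_t$ is bounded and $A_t\to\infty$, we obtain $w_t=A_tq+O(\sqrt{A_t})$. Thus $\|w_t\|\sim A_t\|q\|$ and $w_t/\|w_t\|=q/\|q\|+O(A_t^{-1/2})$. Finally, (4) gives $w_t^\top x_i\ge A_t\|q\|^2-O(\sqrt{A_t})\to\infty$ for every $i$, so $\mathcal L(w_t)\to0$. $\blacksquare$

## C Proofs for Section 4

**Proof of Lemma 4.2.** Define $\hat w=-\lim_t\delta_t/\|\delta_t\|$. By (5) and compactness, $\|\delta_t\|$ is bounded away from zero, so $S_t=\sum_{s<t}\eta_s\|\delta_s\|\to\infty$. The vector $(w_t-w_0)/S_t$ is the average of the vectors $-\delta_s/\|\delta_s\|$, $s<t$, with weights $\eta_s\|\delta_s\|$. Therefore $w_t/S_t\to\hat w$, and so $w_t/\|w_t\|\to\hat w$.

Let $c^*$ be a limit point of $(c_t)$; one exists by compactness. By (5) and continuity, $\hat w=F(c^*)/\|F(c^*)\|$.

Choose $j$ with $\hat w^\top x_j=\gamma$. If $\hat w^\top x_i>\max\{\gamma,0\}$, then (2) and $w_t/S_t\to\hat w$ give

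$$c_t[i]\le\frac{\varphi(w_t^\top x_i)}{\varphi(w_t^\top x_j)}\le e^{-w_t^\top x_i}+e^{-w_t^\top(x_i-x_j)}\longrightarrow0,$$

so $c^*[i]=0$. Consequently,

$$\max\{\gamma,0\}\ \ge\ \hat w^\top Xc^*=\|F(c^*)\|\,\hat w^\top M(c^*)\hat w\ >\ 0.$$

Hence $\gamma>0$, and $c^*[i]=0$ whenever $\hat w^\top x_i>\gamma$. $\blacksquare$

**Proof of Theorem 4.5.** By separability the constraints have a feasible point $\bar w$, which we fix. Since $M(c)\succ0$, the problem has a unique minimizer. For a convex quadratic program with affine constraints and a minimizer, a dual solution exists, and the primal–dual optimal pairs $(w,\lambda)$ are exactly the solutions of the Karush–Kuhn–Tucker system. Here that system is

$$M(c)w=X\lambda,\qquad\lambda\ge0,\qquad w^\top x_i\ge1,\qquad\lambda[i]\,(w^\top x_i-1)=0\quad(i\in[N]). \tag{8}$$

The multiplier $\lambda$ is supported on the active constraints, so it is unique by Assumption 4.4. It is nonzero because $w\ne0$.

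*(a) and (b).* By (8) and optimality,

$$\|\lambda\|_1=w^\top X\lambda=w^\top M(c)w\le\bar w^\top M(c)\bar w.$$

The diagonal entries of $M(c)$ lie between two positive constants, so the map $c\mapsto(p(c),d(c))$ is bounded. Its graph is the set of triples $(c,w,\lambda)$ satisfying (8), which is closed. A bounded map into Euclidean space with a closed graph is continuous. Since $d$ never vanishes, $T$ is continuous too.

*(c).* By Brouwer's theorem, every continuous self-map of a simplex has a fixed point.

*(d).* Take $\hat w$, $\gamma$ and $c^*$ from Lemma 4.2. The lemma says that

$$w=\frac{\hat w}{\gamma},\qquad\lambda=\frac{c^*}{\gamma\,\|F(c^*)\|}$$

satisfy (8) at $c=c^*$. Hence $p(c^*)=\hat w/\gamma$ and $T(c^*)=c^*$. $\blacksquare$
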